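# POWER TAILS AND A LUNDBERG INDEX FOR FINITE-TYPE OPEN BANDIT PROCESSES WITH TIME-BACKWARD EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an open bandit process with time-backward effects, the discount factor of an operation may exceed 1. The Gittins index rule still maximizes the mean of the total discounted reward. We ask how heavy the tail of this reward is, and which policy makes it lightest. We assume finitely many arm types, positive rewards, boundedly many descendants per operation, durations bounded below, and mean discount factors below 1. Under any priority rule, either all moments are finite or the tail has exact order $x^{-\kappa}(\log x)^{\alpha}$, where $\kappa>1$ and $\alpha$ lies in an explicit set of dyadic rationals. Every such pair $(\kappa,\alpha)$ occurs under the Gittins index rule. We then define a *Lundberg index* and show that the resulting rule, with ties broken in a prescribed way, has the largest tail exponent of all policies. It minimizes the tail probability up to a constant factor under a nondegeneracy condition, and up to a power of $\log x$ otherwise. The smallest tail exponent is also attained by a priority rule.

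*Keywords:* Open bandit process; Gittins index; time-backward effect; perpetuity; Lundberg exponent; priority scheduling

2020 Mathematics Subject Classification: Primary 90B36; 60J80; 90C40

## 1. Introduction

In an open (or branching) bandit process, an operated arm is replaced by a random set of new arms. Index theorems for this model were proved by Whittle (1981), Varaiya *et al.* (1985), Weiss (1988), and Tsitsiklis (1994), among others. Wu and Zhou (2013) allowed the duration $V$ of an operation to be negative, which they called a *time-backward effect*. They showed that the Gittins index rule remains optimal if the mean discount factors $\mathbb E[\beta^V]$ are uniformly below 1. Related multiplicative models appear in Nash (1980), Crosbie and Glazebrook (2000), and Denardo *et al.* (2007). These works all optimize an expected reward or utility.

Time-backward effects leave the form of the optimal policy unchanged, but they can change the law of the reward drastically. With nonnegative durations all its moments are finite. With negative durations it is a perpetuity whose multipliers can exceed 1, and already for one arm that never changes type the theorems of Kesten (1973) and Goldie (1991) give a Pareto tail. Markov-modulated versions are due to de Saporta (2005) and Roitershtein (2007); see also Beare and Toda (2022) and Alsmeyer and Behme (2026). They require a finite or suitably recurrent driving chain. The population of an open bandit has an infinite state space and may be reducible or transient. It is also controlled.

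The purpose of this paper is to determine the tail of the reward and to optimize it. We work with finitely many types, under the boundedness and positivity assumptions of Section 2. The contributions are as follows.

(i) Under every priority rule, either all moments are finite or the tail has exact order $x^{-\kappa}(\log x)^\alpha$, with $\alpha$ in an explicit set of dyadic rationals (Theorem 3.1). No irreducibility, stability, or nonlattice condition is needed.

(ii) Every $\kappa>1$ and every $\alpha$ in that set occur together under the Gittins index rule (Theorem 3.2).

(iii) An index rule attains the largest tail exponent among all policies. If its critical index is finite and not tied, the rule minimizes the tail probability up to a constant factor, even against policies tuned to the threshold $x$ (Theorem 4.1). This is the natural criterion when the payments are costs.

(iv) The smallest tail exponent among all policies is attained by a priority rule (Theorem 4.2).

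Logarithmic corrections to perpetuity tails are known to arise from borderline moments of the multiplier (Kevei (2016)) and from triangular matrices (Damek and Zienkiewicz (2018)). Here they come from branching, like the corrections to low-priority waiting times in Abate and Whitt (1997). Our set of exponents is the one found by Banderier and Drmota (2015) for coefficients of positive algebraic systems, and Lemma 3.2 and Theorem 3.2 adapt their ideas.

On the control side, Berger *et al.* (2008) minimize a ruin probability over a fixed menu of gambles, which corresponds to arms that never change type. Brázdil *et al.* (2012) use exponential martingales to bound the maximal population of a scheduled branching process. Harlev *et al.* (2025) use a Gittins index to optimize the response time tail of a queue.

Section 2 sets up the model. Section 3 treats priority rules, and Section 4 treats the optimization over all policies.

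## 2. Formulation and preliminaries

We use the model of Wu and Zhou (2013), with a discount factor $\beta\in(0,1)$.

- *States.* Each arm has a type in a set $S$. A state $\boldsymbol n=(n(u):u\in S)$ counts the arms of each type, and $\boldsymbol e(u)$ denotes a single arm of type $u$. The initial state $\boldsymbol n_0$ is finite and nonempty.

- *Actions.* At each time $t=0,1,\ldots$, one arm is operated. If its type is $u$, it pays $R(u)$ and draws a pair $(V(u),\boldsymbol w(u))$ independently of the past. The real number $V(u)$ is the duration. The arm is replaced by the nonempty set of descendants $\boldsymbol w(u)$, and the other arms stay as they are.

- *Policies.* A policy $\pi$ may use the whole history and may randomize. A *priority rule* labels the types $1,2,\ldots$ and always operates an arm with the smallest label present.

- *Total reward.* Let $u_t$ be the type operated at time $t$, and let $D_t$ be the sum of the first $t$ durations. We write
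$$G_t=\beta^{D_t},\qquad G^*=\sup_{t\ge0}G_t,\qquad Y=\sum_{t=0}^\infty G_tR(u_t).$$

The following assumptions hold throughout. The first is that of Wu and Zhou.

**Assumption 2.1.** $\theta:=\sup_{u\in S}\mathbb E[\beta^{V(u)}]<1$.

**Assumption 2.2.** *The set $S$ is finite. For every $u$, $R(u)>0$, the size of $\boldsymbol w(u)$ is bounded, and $\beta^{V(u)}\le B$ for a constant $B\ge1$.*

The Gittins index is
$$M(u)=\sup_{\pi,\tau>0}\frac{\mathbb E_\pi[\sum_{t<\tau}G_tR(u_t)\mid \boldsymbol e(u)]}{1-\mathbb E_\pi[G_\tau\mid \boldsymbol e(u)]}.\tag{2.1}$$
By the Gittins index rule we mean a priority rule that lists the types in nonincreasing order of $M$. It maximizes $\mathbb E_\pi[Y]$ (Wu and Zhou (2013, Theorem 3.1)).

**Remark 2.1.** The payments may also be read as costs. Replacing $R(u)$ by $c(1-\mathbb E[\beta^{V(u)}])-R(u)$ changes the expected total to $c-\mathbb E_\pi[Y]$, and the new payments are positive for large $c$. Thus the expected cost is also minimized by a priority rule.

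We write $g\asymp h$ if $g/h$ stays between two positive constants for all large arguments. The letters $c$ and $C$ denote positive constants that may change from line to line. The first proposition reduces the tail of $Y$ to the function
$$N(x)=\sum_{t\ge0}\mathbb P_\pi(G_t>x).$$

**Proposition 2.1.** *Under any policy,*
$$\mathbb P_\pi(G^*>x)\le N(x)\le\frac{B}{1-\theta}\,\mathbb P_\pi(G^*>x),\qquad x\ge1.\tag{2.2}$$
*Moreover, $Y\ge G^*\min_uR(u)$, and there is a constant $C$, independent of $\pi$, such that*
$$\mathbb P_\pi(Y>Cx)\le\sum_{j\ge0}2^{-j^2}\,\mathbb P_\pi(G^*>2^{-j}x),\qquad x>0.\tag{2.3}$$

*Proof.* For a stopping time $T$, Assumption 2.1 gives
$$\mathbb E_\pi\Big[\sum_{t\ge T}G_t\Bigm|\mathcal F_T\Big]\le \frac{G_T}{1-\theta}\quad\text{on }\{T<\infty\},\tag{2.4}$$
where $\mathcal F_T$ is the history up to $T$. At the first passage above $x\ge1$ we have $G_T\le Bx$, so (2.2) follows from Markov's inequality. The lower bound on $Y$ is immediate.

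For $j\ge1$, let $Z_j$ be the number of visits of $G_t$ to $(2^{-j}x,2^{1-j}x]$. By (2.4), from any such visit onwards the expected number of visits is at most $2/(1-\theta)$. With $b=\lceil4/(1-\theta)\rceil$, repeated use of Markov's inequality gives
$$\mathbb P_\pi(Z_j>ib)\le2^{-i}\,\mathbb P_\pi(G^*>2^{-j}x),\qquad i=1,2,\ldots.$$
If $G^*\le x$ and $Z_j\le j^2b$ for all $j$, then $\sum_tG_t\le bx\sum_jj^22^{1-j}=12bx$. This proves (2.3). ∎

For $\boldsymbol z\in[0,\infty]^S$, put $\boldsymbol z^{\boldsymbol n}=\prod_uz(u)^{n(u)}$, where empty powers equal 1 and $0\cdot\infty=0$. Define
$$\Phi_u(s,\boldsymbol z)=\mathbb E\big[\beta^{sV(u)}\boldsymbol z^{\boldsymbol w(u)}\big].$$
This is a polynomial in $\boldsymbol z$ whose nonzero coefficients are positive and analytic for $s>0$. For finite $\boldsymbol z$,
$$\mathbb E_\pi\big[G_{t+1}^s\boldsymbol z^{\boldsymbol n_{t+1}}\mid\mathcal F_t,\ u_t=u\big]=G_t^s\,\boldsymbol z^{\boldsymbol n_t-\boldsymbol e(u)}\,\Phi_u(s,\boldsymbol z).\tag{2.5}$$

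We may draw all the pairs $(V,\boldsymbol w)$ in advance, so that the potential arms form a multitype Galton–Watson forest. For $H\subset S$, the *$H$-cluster* of an arm consists of the arms reached from it along lines of descent whose types, including both ends, lie in $H$. It is empty if the arm's own type is outside $H$. For an arm of type $u$, let
$$f_H(s,u)=\mathbb E\Big[\prod_{\text{arms in the $H$-cluster}}\beta^{sV};\ \text{the cluster is finite}\Big],$$
and write $\boldsymbol f_H(s)$ for the vector of these values.

**Proposition 2.2.** *For $s\ge1$, $\boldsymbol f_H(s)$ is the least solution in $[0,\infty]^S$ of*
$$z(u)=\Phi_u(s,\boldsymbol z)\quad(u\in H),\qquad z(u)=1\quad(u\notin H).\tag{2.6}$$
*If only types in $H$ are operated until the first time $\tau_H$ at which none is present, then*
$$\mathbb E[G_{\tau_H}^s;\tau_H<\infty\mid\boldsymbol n]=\boldsymbol f_H(s)^{\boldsymbol n}.$$
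*Finally, there is an $s_0>1$ such that $\max_u\Phi_u(s,\boldsymbol 1)<1$ and $\boldsymbol f_H(s)\le\boldsymbol 1$ for $1\le s\le s_0$ and all $H$.*

*Proof.* Iterate (2.6), starting from 0 on $H$. The $i$th iterate is the contribution of clusters with at most $i$ generations. The iterates increase to $\boldsymbol f_H(s)$ and stay below every supersolution. The arms operated before $\tau_H$ form the independent clusters of the initial arms, which gives the second assertion. The last follows from Assumption 2.1 and continuity, since $\boldsymbol 1$ is then a supersolution. ∎

When the types are labeled, we write $\boldsymbol f_k$ and $\tau_k$ for $H=\{1,\ldots,k\}$. In particular, $\boldsymbol f_0=\boldsymbol 1$ and $\tau_0=0$.

## 3. The tail under the Gittins index rule and other priority rules

Fix a priority rule and an initial state, and define
$$F(s)=\sum_{t\ge0}\mathbb E[G_t^s],\qquad\kappa=\sup\{s\ge1:F(s)<\infty\}.\tag{3.1}$$
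By Proposition 2.2, $\kappa\ge s_0>1$, and by convexity $F$ is finite on $[1,\kappa)$. Let
$$\mathbb D=\{-1-2^{-k}:k=1,2,\ldots\}\cup\{-1+i2^{-k}:i=1,2,\ldots;\ k=0,1,\ldots\}.$$

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold and a priority rule is used. If $\kappa=\infty$, all moments of $Y$ are finite. If $\kappa<\infty$, there is an $\alpha\in\mathbb D$ such that*
$$\mathbb P(Y>x)\asymp\mathbb P(G^*>x)\asymp x^{-\kappa}(\log x)^\alpha.$$

This differs from the Kesten–Goldie theorem in two ways.

(i) The logarithmic factor can appear although the multipliers and rewards are bounded.

(ii) The critical moment $\mathbb E[Y^\kappa]$ can be finite. This happens exactly when $\alpha<-1$.

The proof uses three lemmas. The first expresses $F$ through a finite system of equations, the second finds its singularity at $\kappa$, and the third converts the singularity into a tail estimate.

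List the arms of each state in a fixed order, say $\boldsymbol n=(v_1,\ldots,v_p)$. For pairs of labels $(v,\ell)$ with $v\le\ell$, define
$$c_{\boldsymbol n}(v,\ell)=\sum_{j:\,v_j=v}\ \prod_{i<j}f_\ell(s,v_i)\prod_{i>j}f_{\ell-1}(s,v_i).$$
On the same set of pairs, define a vector $\chi$ and a matrix $W$ by
$$\chi(u,\ell)=\mathbf 1_{\{u=\ell\}},\qquad W\big((u,\ell),(v,\ell')\big)=\mathbf 1_{\{\ell=\max(u,\ell')\}}\,\mathbb E\big[\beta^{sV(u)}c_{\boldsymbol w(u)}(v,\ell')\big].$$

**Lemma 3.1.** *For $s\ge1$, $F(s)=c_{\boldsymbol n_0}\cdot\psi$, where $\psi=\sum_{j\ge0}W^j\chi$ is the least nonnegative solution of $\psi=\chi+W\psi$.*

*Proof.* Regard the initial arms as children of a fictitious root. Among waiting arms with the smallest label, operate the leftmost one in the forest. This choice does not affect the law of the process.

Let $\mathsf x$ and $\mathsf y$ be distinct arms, neither an ancestor of the other. Consider the paths from their last common ancestor (excluded) to $\mathsf x$ and to $\mathsf y$. Say that $\mathsf y$ *precedes* $\mathsf x$ if the largest label on the path to $\mathsf y$ is smaller than that on the path to $\mathsf x$, or if these labels are equal and $\mathsf y$ lies to the left. Exactly one of the two arms precedes the other.

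Once the common ancestor has been operated, each path holds one waiting arm until $\mathsf x$ or $\mathsf y$ is operated. If $\mathsf y$ precedes $\mathsf x$, every arm on the path to $\mathsf y$ has priority over an arm of largest label on the path to $\mathsf x$. Hence $\mathsf x$ can be operated only after $\mathsf y$.

Let $\mathcal P(\mathsf x)$ consist of the ancestors of $\mathsf x$ and the arms preceding it. We have shown that $\mathsf x$ must wait for every arm in $\mathcal P(\mathsf x)$, and that every other arm must wait for $\mathsf x$. Thus $\mathsf x$ is operated if and only if $\mathcal P(\mathsf x)$ is finite, and
$$F(s)=\mathbb E\sum_{\mathsf x}\mathbf 1_{\{\mathcal P(\mathsf x)\text{ finite}\}}\prod_{\mathsf y\in\mathcal P(\mathsf x)}\beta^{sV(\mathsf y)}.$$

Let $\mathsf x_0,\ldots,\mathsf x_j=\mathsf x$ be the line of descent from an initial arm, and let $\ell_i$ be the largest label among $\mathsf x_i,\ldots,\mathsf x_j$. Then $\mathcal P(\mathsf x)$ consists of $\mathsf x_0,\ldots,\mathsf x_{j-1}$ and, for each $i$, the $\{1,\ldots,\ell_i\}$-clusters of the left siblings of $\mathsf x_i$ and the $\{1,\ldots,\ell_i-1\}$-clusters of its right siblings. These clusters are independent given their root types. Summing over all lines with $j$ steps gives $c_{\boldsymbol n_0}\cdot W^j\chi$. ∎

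Suppose now that $\kappa<\infty$, and put $\varepsilon=\kappa-s$. Call a function $g$ *admissible* if, as $\varepsilon\downarrow0$, it has one of the following forms.

- (A) $g$ extends analytically to $\kappa$, and $g(\kappa)>0$.
- (B) $g(s)=g(\kappa)-(c+o(1))\varepsilon^b$, where $g(\kappa),c>0$ and $b\in\{\frac12,\frac14,\frac18,\ldots\}$.
- (C) $g(s)\sim c\varepsilon^{-p}$, where $c>0$ and $p$ is a positive dyadic rational.

**Lemma 3.2.** *The function $F$ has form* (B) *or* (C). *For small $\varepsilon>0$ it is a convergent Laurent series in $\varepsilon^{1/q}$, for some integer $q\ge1$, with finitely many negative powers.*

*Proof.* Sums and products of admissible functions are admissible. We also use the following consequence of Taylor's formula.

(∗) Let $\boldsymbol g$ be a vector of functions of forms (A) and (B), and let $\Psi$ be analytic at $\boldsymbol g(\kappa)$ with positive partial derivatives. If all entries have form (A), then $\Psi(\boldsymbol g(s))$ is analytic at $\kappa$. Otherwise $\Psi(\boldsymbol g(\kappa))-\Psi(\boldsymbol g(s))\sim c\varepsilon^b$, where $c>0$ and $b$ is the least exponent among the entries of form (B).

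*Step 1: the system.* By Proposition 2.2 and Lemma 3.1, the unknowns $f_k(s,u)$ for $u\le k$, $\psi(u,\ell)$, and $F$ form the least solution of a finite polynomial system with positive analytic coefficients. Each unknown has the form $\int e^{sy}\mu(\mathrm dy)$ for a positive measure $\mu$, since this class is closed under products and countable sums. It is therefore either identically zero, or positive and log-convex.

Delete the zero unknowns and the monomials containing them. Then delete the unknowns on which $F$ does not depend, directly or indirectly. The remaining unknowns are finite on $[1,\kappa)$ because $F$ is. As $s\uparrow\kappa$, each tends to its value at $\kappa$, which lies in $(0,\infty]$. In particular, each is bounded away from 0.

We prove that they are all admissible, by induction over the strongly connected components of the dependency graph. A component without a cycle is a polynomial in earlier unknowns and is admissible. For any other component, absorb the earlier unknowns into the coefficients and write its equations as
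$$\boldsymbol y=P(s,\boldsymbol y).$$
The nonzero coefficients of $P$ are admissible and log-convex, and $\boldsymbol y(s)$ is the least solution.

*Step 2: linear components.* Let $P(s,\boldsymbol y)=\boldsymbol h(s)+J(s)\boldsymbol y$. Here $J$ is irreducible and $\boldsymbol h\ne0$. Multiplying by a left Perron vector shows that the spectral radius $\varrho(s)$ of $J(s)$ is below 1 on $[1,\kappa)$. Every nonzero entry of $J$ lies on a cycle, and the product along a cycle is below 1. The entries are thus bounded and have form (A) or (B).

If $\varrho(\kappa)<1$, then (∗) applies to the entries of $(I-J)^{-1}$, so $\boldsymbol y=(I-J)^{-1}\boldsymbol h$ is admissible.

If $\varrho(\kappa)=1$, apply (∗) to the Perron root. Either $1-\varrho(s)\sim c\varepsilon^b$ with $b\in\{\frac12,\frac14,\ldots\}$, or $\varrho$ is analytic at $\kappa$. The spectral radius of a matrix with log-convex entries is log-convex (Kingman (1961)), and $\varrho(1)<1$. So in the analytic case the same relation holds with $b=1$. Every entry of $(I-J)^{-1}$ is now asymptotic to a positive multiple of $\varepsilon^{-b}$, and $\boldsymbol y$ has form (C).

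*Step 3: nonlinear components.* Suppose that $P$ has a monomial of degree at least 2. The component then consists of unknowns $f_k(s,u)$ with a common $k$. Along every edge of the dependency graph we have $y_i\ge cy_j$ near $\kappa$, so all the $y_i$ are comparable. Also $y_i\ge cy_jy_{j'}$ for some $i,j,j'$. Hence $\boldsymbol y$ is bounded. So are the coefficients of $P$, which must have form (A) or (B).

Put $\boldsymbol y^*=\boldsymbol y(\kappa)$ and $J=\partial_{\boldsymbol y}P(\kappa,\boldsymbol y^*)$. Let $\varrho$ be the Perron root of $J$, with positive left and right eigenvectors $\boldsymbol l$ and $\boldsymbol r$ satisfying $\boldsymbol l\cdot\boldsymbol r=1$. If $\varrho>1$, then $\boldsymbol y^*-t\boldsymbol r$ is a supersolution for small $t>0$, contrary to minimality. If $\varrho<1$, the implicit function theorem expresses $\boldsymbol y$ as an analytic function of the coefficients, with positive partial derivatives, and (∗) applies.

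It remains to treat $\varrho=1$. Let $b$ be the least exponent among the coefficients of form (B), or $b=1$ if there are none. Put $\boldsymbol\xi=P(\kappa,\boldsymbol y^*)-P(s,\boldsymbol y^*)$. We claim that
$$\boldsymbol l\cdot\boldsymbol\xi=(\gamma+o(1))\varepsilon^b\quad\text{with }\gamma>0.\tag{3.2}$$
For $b<1$ this follows from (∗). For $b=1$ the expansion holds with $\gamma=\boldsymbol l\cdot\partial_sP(\kappa,\boldsymbol y^*)$, but its sign needs an argument, because the coefficients need not increase with $s$. The function
$$\Xi(s,\boldsymbol\zeta)=\sum_il_iy_i^*\big[\log P_i(s,e^{\boldsymbol\zeta})-\zeta_i\big]$$
is convex for $1\le s\le\kappa$. At $(\kappa,\log\boldsymbol y^*)$ it vanishes, its $\boldsymbol\zeta$-gradient vanishes because $\boldsymbol lJ=\boldsymbol l$, and its $s$-derivative is $\gamma$. Hence $\Xi(1,\boldsymbol 0)\ge-\gamma(\kappa-1)$. On the other hand, $\boldsymbol f_k(1)\le\boldsymbol 1$ gives $P_i(1,\boldsymbol 1)\le\theta<1$, so $\Xi(1,\boldsymbol 0)<0$. This proves (3.2).

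Let $\boldsymbol\eta=\boldsymbol y^*-\boldsymbol y(s)$, which tends to 0. Taylor's formula gives
$$\boldsymbol\eta=\boldsymbol\xi+J\boldsymbol\eta-Q(\boldsymbol\eta)+O(\varepsilon^b|\boldsymbol\eta|+|\boldsymbol\eta|^3),\tag{3.3}$$
where $Q$ is a nonzero quadratic map with nonnegative coefficients. Put $t=\boldsymbol l\cdot\boldsymbol\eta$. Since $I-J$ is invertible on the kernel of $\boldsymbol l$, we get $\boldsymbol\eta=t\boldsymbol r+O(\varepsilon^b+t^2)$. Multiplying (3.3) by $\boldsymbol l$ then gives
$$(\gamma+o(1))\varepsilon^b=\big(\boldsymbol l\cdot Q(\boldsymbol r)+o(1)\big)t^2.$$
Thus $|t|\sim c\varepsilon^{b/2}$. Convexity of $\boldsymbol y$ on $[1,\kappa]$ gives $t\ge-C\varepsilon$, so $t>0$ for small $\varepsilon$. Therefore $\boldsymbol y$ has form (B) with exponent $b/2$. This completes the induction.

*Step 4: conclusion.* The abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder (1941, p. 58)). Hence $F$ does not have form (A).

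By the Tarski–Seidenberg theorem, the least solution of the reduced system is a semialgebraic function of its coefficient vector $\boldsymbol a$. So $F(s)$ is the unique real number $X$ satisfying a fixed Boolean combination of sign conditions on finitely many polynomials $p_i(\boldsymbol a(s),X)$. By uniqueness, it is a root of some $p_i(\boldsymbol a(s),\cdot)$ that is not the zero polynomial. Multiplying those $p_i(\boldsymbol a(s),X)$ that do not vanish identically in $(s,X)$ gives a nontrivial polynomial equation for $F$, with coefficients analytic at $\kappa$. As $F$ is analytic on $(1,\kappa)$, Puiseux's theorem gives the stated expansion. ∎

The next lemma uses the band-limited kernels of Wiener–Ikehara theory. For poles, results of this kind are due to Nakagawa (2007).

**Lemma 3.3.** *Let $\mu$ be a positive measure on $\mathbb R$ whose transform $F(s)=\int e^{sy}\mu(\mathrm dy)$ is finite on $[1,\kappa)$. Suppose that, for small $\varepsilon>0$, there is a convergent expansion*
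$$F(\kappa-\varepsilon)=c_*+\sum_{j\ge0}c_j\varepsilon^{-p+j/q},$$
*with real coefficients, $c_0\ne0$, $p>-1$, and $p\ne0$. Then $\mu((L,\infty))\asymp e^{-\kappa L}L^{p-1}$.*

*Proof.* Put $\nu(\mathrm dy)=e^{\kappa y}\mu(\mathrm dy)$. By analytic continuation, the expansion holds for small complex $\varepsilon$ with positive real part. Choose a Schwartz function $\varphi\ge0$ with integral 1, positive on $[-1,1]$, whose Fourier transform $\hat\varphi$ is supported in a sufficiently small interval around 0. For small $\varepsilon>0$,
$$\int\varphi(L-y)e^{-\varepsilon y}\nu(\mathrm dy)=\frac1{2\pi}\int e^{itL}\hat\varphi(t)F(\kappa-\varepsilon-it)\,\mathrm dt.$$
As $\varepsilon\downarrow0$, the left-hand side tends to $(\varphi*\nu)(L)$.

On the right, the sum of the powers of $\varepsilon+it$ with exponent above 2 has two uniformly bounded $t$-derivatives. It contributes $O(L^{-2})$ after two integrations by parts. Finitely many powers $(\varepsilon+it)^{-a}$ remain. For $a>0$, such a power is the Fourier transform of $e^{-\varepsilon y}y_+^{a-1}/\Gamma(a)$. For general $a$, choose an integer $k\ge0$ with $a+k>0$. The limiting contribution of the power is then
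$$\frac{(\varphi^{(k)}*y_+^{a+k-1})(L)}{\Gamma(a+k)}.$$
If $a\in\{0,-1,-2\}$, this equals $\varphi^{(-a)}(L)$ and decreases rapidly. Otherwise it is asymptotic to $L^{a-1}/\Gamma(a)$, as one sees by cutting off a neighborhood of $y=0$ and integrating by parts $k$ times. Consequently
$$(\varphi*\nu)(L)\sim\frac{c_0}{\Gamma(p)}L^{p-1}.\tag{3.4}$$
The constant is nonzero, hence positive.

It follows that $\nu([L,L+1])\le C(1+L)^{p-1}$ for $L\ge0$. Also $\nu((-\infty,0])\le F(1)<\infty$. Since $\varphi$ decreases rapidly, we can choose $A$ so that the region $|y-L|>A$ contributes at most half of (3.4) for all large $L$. Hence $\nu([L-A,L+A])\ge cL^{p-1}$ for large $L$. Inserting these two bounds in $\mu((L,\infty))=\int_{y>L}e^{-\kappa y}\nu(\mathrm dy)$ proves the lemma. ∎

*Proof of Theorem 3.1.* We have $\mathbb P(G^*>x)\le F(s)x^{-s}$, so (2.3) settles the case $\kappa=\infty$.

If $\kappa<\infty$, let $\mu$ be the sum of the laws of $\log G_t$ over $t\ge0$. By Lemma 3.2, Lemma 3.3 applies, with $p$ as in form (C) or with $p=-b$ in form (B). Thus $N(x)\asymp x^{-\kappa}(\log x)^\alpha$, where
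$$\alpha=p-1\in\mathbb D.\tag{3.5}$$
By (2.2), $\mathbb P(G^*>x)$ has the same order. This implies
$$\mathbb P(G^*>x/y)\le Cy^{\kappa+1}x^{-\kappa}(\log x)^\alpha,\qquad x\ge2,\ y\ge1.$$
The upper bound for $Y$ now follows from (2.3), and the lower bound from $Y\ge G^*\min_uR(u)$. ∎

The list of exponents cannot be shortened, even for the optimal policy.

**Theorem 3.2.** *For every $\kappa>1$ and $\alpha\in\mathbb D$, there is an open bandit satisfying Assumptions 2.1 and 2.2 for which $\mathbb P(Y>x)\asymp x^{-\kappa}(\log x)^\alpha$ under the Gittins index rule.*

*Proof.* Choose $V$ so that $a(s)=\mathbb E[\beta^{sV}]$ satisfies $a(1)<1$ and $a(\kappa)=2$. For instance, let $\beta^V$ take the values $\frac12$ and $B$, with $B$ large and the probabilities fixed by $a(\kappa)=2$. By convexity, $a<2$ on $[1,\kappa)$ and $a'(\kappa)>0$.

Define power series in $x$, with nonnegative coefficients, by $y_0=v_0=1$ and
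$$y_j=\frac x2\,(y_{j-1}+y_j^2)\quad(1\le j\le k),\qquad v_j=x\,(v_{j-1}+y_kv_j)\quad(1\le j\le i).\tag{3.6}$$
Then $y_j=(1-\sqrt{1-x^2y_{j-1}})/x$ and $v_j=(x/(1-xy_k))^j$. For $j\ge1$ these series have radius of convergence 1 and, as $x\uparrow1$,
$$1-y_j\sim c(1-x)^{2^{-j}},\qquad v_j\sim c(1-x)^{-j2^{-k}}.$$
Put $g=y_k$ if $\alpha=-1-2^{-k}$ (taking $i=0$), and $g=v_i$ if $\alpha=-1+i2^{-k}$.

Introduce an *ordinary* type for each equation in (3.6), and write the equations as $g_u=x\sum_{\boldsymbol w}c_{u,\boldsymbol w}\boldsymbol g^{\boldsymbol w}$. An ordinary arm of type $u$ pays 1. It has ordinary descendants $\boldsymbol w$ with probability
$$\frac{c_{u,\boldsymbol w}\,\boldsymbol g(1/2)^{\boldsymbol w}}{2g_u(1/2)},$$
and an independent duration distributed as $V$. If $\boldsymbol w$ is empty, the arm is replaced by one arm of a further type $\dagger$. That type pays $1-\beta$, has duration 1, and replaces itself.

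Start with one arm of the type corresponding to $g$. The total number $T$ of ordinary arms has generating function $h(x)=g(x/2)/g(1/2)$, because the series $g_u(x/2)/g_u(1/2)$ solve the total progeny equations. In particular $T<\infty$ almost surely.

By (2.1), $M(\dagger)=1$, whereas $M(u)\ge1/(1-a(1))>1$ for ordinary $u$. The Gittins index rule therefore operates all ordinary arms first. For $a(s)\ne1$,
$$F(s)=\frac{h(a(s))-1}{a(s)-1}+\frac{h(a(s))}{1-\beta^s}.\tag{3.7}$$
This has abscissa $\kappa$. It has form (B) with $b=2^{-k}$ in the first case, and form (C) with $p=i2^{-k}$ in the second. Now apply (3.5). ∎

**Example 3.1.** Take any $V$ bounded below with $a(1)<1$ and $\mathbb P(V<0)>0$. Use a single ordinary type, which is replaced by two ordinary arms with probability $q\in(0,1)$ and by one arm of type $\dagger$ otherwise. Starting from one ordinary arm, (3.7) holds with $h(x)=(1-\sqrt{1-4q(1-q)x^2})/(2qx)$. The Gittins index rule has three regimes.

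| Branching probability | Equation for $\kappa$ | $\alpha$ |
|---|---|---|
| $q<1/2$ | $a(\kappa)=1/(2\sqrt{q(1-q)})$ | $-3/2$ |
| $q=1/2$ | $a(\kappa)=1$ | $-1/2$ |
| $q>1/2$ | $a(\kappa)=1$ | $0$ |

**Remark 3.1.** In a closed bandit every arm has exactly one descendant, so $\boldsymbol n_t$ is a finite Markov chain under a priority rule. Then $F$ is meromorphic and $\alpha$ is a nonnegative integer. Negative and fractional values of $\alpha$ require both branching and time-backward effects.

## 4. Tail-optimal policies

We begin with an identity used in both subsections. Fix a priority rule, a label $k$, and $s\ge1$ such that $\boldsymbol f_{k-1}(s)$ is finite. A *$k$-round* starts when no label below $k$ is present. It operates one arm of type $k$ and then continues until again no label below $k$ is present. The mean factor by which it multiplies $G^s$, counted as 0 if the round never ends, is
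$$\rho_k(s)=\Phi_k(s,\boldsymbol f_{k-1}(s)).$$

Put $\sigma_0=\tau_{k-1}$. If $\sigma_i<\tau_k$, a $k$-round starts at $\sigma_i$, and we let $\sigma_{i+1}\le\infty$ be its end. Otherwise put $\sigma_{i+1}=\sigma_i$. Define
$$a_i=\mathbb E[G_{\sigma_i}^s;\sigma_i<\tau_k\mid\boldsymbol n],\qquad A_k(\boldsymbol n)=\sum_{i\ge0}a_i.$$
Then $a_0\le\boldsymbol f_{k-1}(s)^{\boldsymbol n}$ and $a_{i+1}\le\rho_k(s)a_i$. The quantity
$$\mathbb E[G_{\sigma_i}^s;\sigma_i<\infty\mid\boldsymbol n]=a_i+\mathbb E[G_{\tau_k}^s;\tau_k=\sigma_i<\infty\mid\boldsymbol n]$$
changes by $(\rho_k(s)-1)a_i$ when $i$ increases by 1. Letting $i\to\infty$ gives
$$\boldsymbol f_k(s)^{\boldsymbol n}=\boldsymbol f_{k-1}(s)^{\boldsymbol n}+(\rho_k(s)-1)A_k(\boldsymbol n)\qquad\text{whenever }A_k(\boldsymbol n)<\infty.\tag{4.1}$$

### 4.1. The Lundberg index and the lightest tail

Define the *Lundberg index* of type $u$ by
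$$\Lambda(u)=\sup\big\{s\ge1:\ \mathbb E_\pi[\beta^{sD_\tau}\mid\boldsymbol e(u)]<1\text{ for some policy $\pi$ and bounded stopping time }\tau\big\}.\tag{4.2}$$
Like the Gittins index, it depends only on the arm and its descendants. It does not depend on the rewards. For an arm that replaces itself, it is the Lundberg exponent of the random walk $\log G_t$, the reciprocal of the riskiness index of Aumann and Serrano (2008).

The following algorithm computes the indices and prescribes how ties are broken. It follows the largest-index-first scheme of Varaiya *et al.* (1985) and Tsitsiklis (1994). Set $\Lambda_0=\infty$. When the labels $1,\ldots,k-1$ have been assigned, compute for each remaining type
$$\lambda_k(u)=\sup\{s\in[1,\Lambda_{k-1}):\Phi_u(s,\boldsymbol f_{k-1}(s))<1\}.$$
Give the label $k$ to any maximizer, and let $\Lambda_k$ be the maximum. By Proposition 2.2, $\Lambda_1\ge\Lambda_2\ge\cdots\ge s_0>1$. We call the resulting priority rule $\pi^*$ the *Lundberg index rule*. It does not depend on the initial state.

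**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Then $\Lambda_k=\Lambda(k)$ for every $k$. Given $\boldsymbol n_0$, let $K$ be the largest label that $\pi^*$ operates with positive probability, and put $\kappa^*=\Lambda(K)$.*

(a) *If $\kappa^*=\infty$, all moments of $Y$ are finite under $\pi^*$.*

(b) *If $\kappa^*<\infty$, there is a $c>0$ such that*
$$\inf_\pi\mathbb P_\pi(Y>x)\ge cx^{-\kappa^*},\qquad x\ge1.\tag{4.3}$$
*Let $m$ be the number of labels $k\le K$ with $\rho_k(\kappa^*)=1$. Then*
$$\mathbb P_{\pi^*}(Y>x)\asymp x^{-\kappa^*}(\log x)^\alpha\quad\text{for some }\alpha\in[0,m-1].$$

(c) *If $\kappa^*<\infty$ and $m=1$, there is a constant $C$ such that*
$$\mathbb P_{\pi^*}(Y>x)\le C\inf_\pi\mathbb P_\pi(Y>x),\qquad x\ge1.$$
*The condition $m=1$ holds whenever only one type has index $\kappa^*$.*

*Proof. Step 1: bounds below the index.* Each $\rho_j$ is convex, and $\rho_j(1)\le\theta$. Hence $\rho_j(s)<1$ whenever $j\le k$ and $1\le s<\Lambda_k$. For such $s$, induction on $j$ using (4.1) gives
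$$A_j(\boldsymbol n)\le\frac1{1-\rho_j(s)},\qquad\boldsymbol f_j(s)\le\boldsymbol 1,\qquad j\le k.$$
Let $C_j(s)=\sup_{\boldsymbol n}\mathbb E_{\pi^*}[\sum_{t<\tau_j}G_t^s\mid\boldsymbol n]$, so that $C_0=0$. Split the sum into the part before $\tau_{j-1}$ and the $j$-rounds. This gives
$$C_j\le C_{j-1}+\frac{1+B^sC_{j-1}}{1-\rho_j(s)}.$$
Therefore
$$1+C_k(s)\le\prod_{j\le k}\frac{2B^s}{1-\rho_j(s)},\qquad1\le s<\Lambda_k.\tag{4.4}$$

*Step 2: a submartingale for all policies.* Fix $s\ge1$. Let $j$ be the number of labels $i$ with $\Lambda_i>s$, and put $\boldsymbol z=\boldsymbol f_j(s)\le\boldsymbol 1$. For $u\le j$, (2.6) gives $\Phi_u(s,\boldsymbol z)=z(u)$.

For $u>j$, the transform $\Phi_u(\cdot,\boldsymbol f_j(\cdot))$ is finite and continuous on $[1,\Lambda_j)$. If it were below 1 at $s$, we would have $\Lambda_{j+1}\ge\lambda_{j+1}(u)>s$, contrary to the choice of $j$. So $\Phi_u(s,\boldsymbol z)\ge1=z(u)$.

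By (2.5), $G_t^s\boldsymbol z^{\boldsymbol n_t}$ is a submartingale under every policy. Since $\boldsymbol z\le\boldsymbol 1$, every bounded stopping time $\tau$ satisfies
$$\mathbb E_\pi[G_\tau^s\mid\boldsymbol n]\ge\boldsymbol z^{\boldsymbol n}.\tag{4.5}$$

*Step 3: identification of the index.* If $s\ge\Lambda_k$, then $j<k$ in Step 2, so $z(k)=1$. By (4.5), $\Lambda(k)\le\Lambda_k$.

If $1\le s<\Lambda_k$, let $\sigma$ be the end of one $k$-round started from $\boldsymbol e(k)$. By (4.4), $\mathbb E[\sum_{t<\sigma}G_t^s]<\infty$, so $\mathbb E[G_t^s;\sigma>t]\to0$. Thus $\mathbb E[G_{\sigma\wedge t}^s]\to\rho_k(s)<1$, and $\Lambda(k)\ge s$. Hence $\Lambda(k)=\Lambda_k$.

*Step 4: the lower bound.* Suppose that $\kappa^*<\infty$, and take $s=\kappa^*$ in Step 2. Then $j<K$, so $\tau_j$ is finite with positive probability under $\pi^*$. By Proposition 2.2, $\boldsymbol z^{\boldsymbol n_0}>0$.

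Under any policy, let $T$ be the first time at which $G_t>x$, where $x\ge1$. By (4.5),
$$\boldsymbol z^{\boldsymbol n_0}\le\mathbb E_\pi[G_{T\wedge t}^s]\le(Bx)^s\,\mathbb P_\pi(T<\infty)+x^{s-1}\theta^t.$$
Letting $t\to\infty$ gives $\mathbb P_\pi(G^*>x)\ge\boldsymbol z^{\boldsymbol n_0}(Bx)^{-\kappa^*}$. Since $Y\ge G^*\min_uR(u)$, this proves (4.3).

*Step 5: the upper bound.* Under $\pi^*$ we have $\tau_K=\infty$ almost surely. Hence $F(s)\le C_K(s)<\infty$ for $1\le s<\kappa^*$. If $\kappa^*=\infty$, Theorem 3.1 gives (a).

Otherwise, Theorem 3.1 and (4.3) show that $\pi^*$ has $\kappa=\kappa^*$ and $\alpha\ge0$. By (3.5), $F(s)\sim c(\kappa^*-s)^{-\alpha-1}$. For $k\le K$, Fatou's lemma gives $\rho_k(\kappa^*)\le1$. If the inequality is strict, $1-\rho_k$ is bounded away from 0 on $[1,\kappa^*]$. If equality holds, convexity gives
$$1-\rho_k(s)\ge\frac{(1-\theta)(\kappa^*-s)}{\kappa^*-1}.$$
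So (4.4) yields $F(s)\le C(\kappa^*-s)^{-m}$, and $\alpha+1\le m$. This proves (b).

The inequality in (c) follows from (b). Finally, $m\ge1$ by (b), and $\rho_k(\kappa^*)<1$ whenever $\Lambda_k>\kappa^*$. This gives the last assertion. ∎

**Example 4.1.** In Example 3.1, $\Lambda(\dagger)=\infty$, and the index $\kappa^*$ of the ordinary type solves $qa(\kappa^*)=1$. The Lundberg index rule reverses the Gittins order, and its tail has order $x^{-\kappa^*}$. In all three regimes, $\kappa^*$ is strictly larger than the exponent of the Gittins index rule.

### 4.2. The heaviest tail

When the payments are rewards, one may instead want the best chance of exceeding a high target. Given $\boldsymbol n_0$, let $\kappa_*$ be the smallest of the exponents (3.1) over the finitely many priority rules. No other policy has a smaller exponent.

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 2.2 hold. For every $s\in[1,\kappa_*)$, there is a constant $C$ such that $\sup_\pi\mathbb P_\pi(Y>x)\le Cx^{-s}$ for all $x>0$. Consequently, if $\kappa_*<\infty$,*
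$$\lim_{x\to\infty}\frac{\log\sup_\pi\mathbb P_\pi(Y>x)}{\log x}=-\kappa_*.$$

*Proof.* Draw an edge $u\to v$ if $\boldsymbol w(u)$ contains type $v$ with positive probability. Discard the types that cannot be reached from $\boldsymbol n_0$. Fix $s\in[1,\kappa_*)$.

We assign labels one at a time, maintaining the property that $\boldsymbol f_{k-1}(s)$ is finite and at least $\boldsymbol 1$. This holds for $k=1$. If some unlabeled type $u$ has $\Phi_u(s,\boldsymbol f_{k-1}(s))>1$, give it the label $k$. We claim that
$$A_k(\boldsymbol e(v))<\infty\quad\text{for all }v.\tag{4.6}$$
Given the claim, (4.1) shows that $\boldsymbol f_k(s)$ is finite and at least $\boldsymbol f_{k-1}(s)$, so the construction continues.

Suppose that (4.6) fails. If it fails for type $k$, put $v=k$ and $H=\{1,\ldots,k-1\}$. Otherwise let $v$ be any type for which it fails, and put $H=\{1,\ldots,k\}$; here (4.1) gives $f_k(s,k)\ge1$. In both cases every $H$-cluster is finite with positive probability. Complete the priority order by listing the unlabeled types in nondecreasing order of their graph distance to $v$.

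Under this rule, an arm of type $v$ is present at some time with positive probability. Indeed, suppose that the least distance to $v$ among the arms present is $\delta$, where $0<\delta<\infty$.

- Suppose that an arm with type in $H$ has distance $\delta$. With positive probability it has a child at distance $\delta-1$ and all current $H$-clusters are finite. It is then operated in finite time.

- Otherwise, with positive probability all current $H$-clusters are finite. When they have been cleared, either a smaller distance has already appeared, or the rule operates an arm at distance $\delta$. With positive probability that arm has a child at distance $\delta-1$.

By induction on $\delta$, some state $\boldsymbol n$ containing $v$ is reached at some time $t$ with positive probability.

Let $X$ be the number of type $k$ arms at time $\tau_{k-1}$. Then
$$A_k(\boldsymbol n)=\mathbb E\big[G_{\tau_{k-1}}^sA_k(X\boldsymbol e(k));\ \tau_{k-1}<\infty\mid\boldsymbol n\big],$$
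with $A_k(\boldsymbol 0)=0$. The $k$-rounds are independent and identically distributed, so $A_k(X\boldsymbol e(k))$ is nondecreasing in $X$. Counting in $X$ only the arms that come from one arm of type $v$, and using the independence of clusters, we obtain
$$A_k(\boldsymbol n)\ge A_k(\boldsymbol e(v))\,\boldsymbol f_{k-1}(s)^{\boldsymbol n-\boldsymbol e(v)}=\infty.$$
Thus this priority rule has $F(s)\ge\mathbb E[G_t^s;\boldsymbol n_t=\boldsymbol n]A_k(\boldsymbol n)=\infty$. This contradicts $s<\kappa_*$ and proves (4.6).

When the construction stops, after $k$ labels, put $\boldsymbol z=\boldsymbol f_k(s)$. This vector is finite and at least $\boldsymbol 1$. We have $\Phi_u(s,\boldsymbol z)=z(u)$ for labeled types and $\Phi_u(s,\boldsymbol z)\le1=z(u)$ for the others. By (2.5), $G_t^s\boldsymbol z^{\boldsymbol n_t}$ is a supermartingale under every policy. The maximal inequality gives
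$$\mathbb P_\pi(G^*>x)\le\boldsymbol z^{\boldsymbol n_0}x^{-s},$$
and (2.3) transfers this bound to $Y$. The matching lower bound in the limit follows from Theorem 3.1, applied to a priority rule with exponent $\kappa_*$. ∎

**Remark 4.1.** Theorem 4.2 shows that an $s$th moment with $s<\kappa_*$ is bounded over all policies, while Theorem 4.1 shows that one with $s\ge\kappa^*$ is infinite under every policy. When $m\ge2$ in Theorem 4.1, we have not determined the best power of the logarithm. Our proofs also use the finiteness of $S$, and we make no claim for the infinite type spaces allowed by Wu and Zhou (2013).
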